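\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Trp}{\operatorname{Tr}_{\mathrm{pr}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\sR}{\mathsf R}
\newcommand{\bu}{\mathsf b}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Minimax Symmetry Release Gates\\ for Equivariant Quantum Learning}
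\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen's twirl--swap gate detects a symmetry-breaking signal of Hilbert--Schmidt size $r$ from $O(r^{-4})$ copies. The minimax copy complexity under an unknown symmetric backbone was left open. We determine it up to universal constants, at fixed confidence, for adaptive protocols that measure at most $t$ copies jointly. For every nonscalar action of a compact group in dimension $d$, the task gate costs $r^{-2}+\min\{r^{-4}/(t-1),\sqrt d\,r^{-2}\}$ copies. The twirl--swap rate is therefore optimal for pairs exactly when $r\gtrsim d^{-1/4}$. For the signal accessible to bounded readouts, we obtain matching bounds for every group and every $t$, in terms of the codimension of the largest character space. The single-state Hilbert--Schmidt gate depends on a second invariant of the representation; there the bounds match outside an explicit range in which the formula can fail. The optimal tests learn a witness and suppress its noise with a filter built from copies of the unknown backbone. The lower bounds couple the posterior to the prior by optimal transport.
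\end{abstract}

\section{Introduction}

A symmetry constraint should be relaxed only if the information it discards can be detected. Chen \cite{Release} formulates this decision as a global gate. One hypothesis says that a state, or the difference of two class states, is fixed by the group twirl. The other says that the part removed by the twirl has Hilbert--Schmidt norm at least $r$. The twirl--swap theorem of \cite{Release} decides between them with $O(r^{-4})$ copies measured in pairs. Controlling all bounded readouts at scale $\varepsilon$ through the general rank bound $d$ raises the count to $O(d^2/\varepsilon^4)$.

That work asks for the minimax copy complexity when the symmetric part of the state, called the backbone, is unknown. The null hypothesis is then composite. A test cannot be tuned to the eigenbasis or spectrum of the backbone, and the possible backbones change with the group.

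We answer the question with one rate function. For batches of at most $t$ copies in dimension $d$, put
\begin{equation}
\sR_t(a,\nu)=\frac1a\left(1+\min\left\{\frac1{(t-1)a},\ \sqrt{\nu+\frac d{\sqrt t}}\right\}\right),
\label{eq:rate}
\end{equation}
where $1/0=\infty$. Let the irreducible constituents of the action have dimensions $d_\lambda$ and multiplicities $m_\lambda$, and define
\begin{equation}
\kappa_H=d-\max_{\lambda:\,d_\lambda=1}m_\lambda,
\qquad
\nu_H=\max_\lambda\frac{d-m_\lambda/d_\lambda}{d_\lambda},
\label{eq:invariants}
\end{equation}
with an empty maximum equal to zero. Theorem~\ref{thm:minimax} shows that bounded-readout signal costs $\Theta(\sR_t(\varepsilon^2/\kappa_H,d/\kappa_H))$ copies, for one state or for two classes. Hilbert--Schmidt signal costs $\Theta(\sR_t(r^2,d))$ copies for two classes and $\Theta(\sR_t(r^2,\nu_H))$ for one state. Only the last lower bound has a side condition. It excludes actions in which one character fills more than half of the space while every other constituent has dimension above $1/(64r^2)$.

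The main obstacle for the upper bounds is that large eigenvalues of the backbone inflate the noise of a learned witness, while the budget can be too small to learn their eigenvectors. We damp these directions without learning them, by a product of weak swaps with reference copies. One set of references serves a whole batch of probes, so the filter costs only a constant factor.

The main obstacle for the lower bounds is adaptivity. We use one family of alternatives, indexed by a sphere, for all groups. A transportation inequality bounds the Bures distance by which past outcomes can move the predicted state of the next batch. This treats all orders of the perturbation together and needs no high-precision assumption.

\subsection{Relation to existing quantum symmetry and state testing}

Quantum symmetry tests based on fidelity and on Hilbert--Schmidt overlaps appear in \cite{LRW,Bandyopadhyay}. The companion paper \cite{Discovery} obtains an inverse-gap rate for a fixed list of probe observables, with constants set by their shadow bounds. These works do not determine the minimax cost of testing the whole breaking space.

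For an irreducible action the only symmetric state is $I/d$, and the single-state gate is mixedness testing. Its trace-norm complexity is $\Theta(d/\varepsilon^2)$ with unrestricted measurements \cite{OW} and $\Theta(d^{3/2}/\varepsilon^2)$ with single copies \cite{BCL,CHLL}. Our formula agrees with both. Our subject is the general action, for which the null is composite.

The closeness test of B\u adescu, O'Donnell and Wright \cite{BOW}, applied to a state and its twirl, already gives $O(r^{-2})$ copies with unrestricted measurements. Its batched form \cite[App.~A]{WC} gives the first entry of the minimum in \eqref{eq:rate}, and we claim no novelty for that upper bound. The closest work on bounded batches is that of Wadhwa and Chen \cite{WC}, who build testers from the unbiased tomography of \cite{PSW,PSTW}; we use the same estimator. Their closeness test gives $O(d^2/(\sqrt t\,\varepsilon^2)+d^{3/2}/\varepsilon^2)$ copies in trace norm, and they remove the second term by bucketing a \emph{known} reference state. Their certification lower bound $\Omega(d^{3/2}/(t^{1/4}\varepsilon^2))$ concerns nonadaptive protocols with $\varepsilon\lesssim d^{-3/2}t^{-7/4}$.

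Several other ingredients have precedents. The filter is an imaginary-time analogue of density-matrix exponentiation \cite{LMR}, and it plays the role of flattening in distribution testing \cite{DK}. Lemma~\ref{lem:information} follows the Schur--Weyl argument of \cite{CLL} and the Fisher-information bounds for tomography in \cite{GM,KLMR,NZ}. Its use of a logarithmic Sobolev inequality follows \cite{ALPC}. Bounding interactive tests through the information learned about the alternative is an idea of \cite{ACLST}. What we add is the analysis of the shared filter, the transport argument in Bures distance, and the resulting classification by group action.

\section{Problem Setting: Symmetry as a Composite Null}

A gate is specified by its input, the norm in which its signal is measured, and the number of copies that can be measured jointly.

\subsection{Gates, signal scales, and measurement access}

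A compact group $H$ acts continuously by unitaries $U_g$, not all scalar, on
$\cH=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{m_\lambda}$, where $\dim V_\lambda=d_\lambda$, $m_\lambda\ge1$, and $\dim\cH=d$. The twirl $\cT X=\int U_gXU_g^\dagger\,dg$ is the orthogonal projection onto the commutant, and $X_\perp=X-\cT X$ is the breaking part of $X$. An unmarked matrix norm is the Hilbert--Schmidt norm. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide universal constants.

The \emph{state gate} receives copies of $\rho$, and we set $\Delta=\rho$. The \emph{task gate} receives copies of $\rho_+$ and $\rho_-$, and we set $\Delta=\rho_+-\rho_-$. In both cases the null hypothesis is $\Delta_\perp=0$. Following \cite{Release}, the \emph{mass alternative} is $\|\Delta_\perp\|\ge r$, and the \emph{readout alternative} is $\Gamma_H\ge\varepsilon$, where
\[
\Gamma_H=\max\{|\Tr(A\Delta)|:\ A=A^\dagger,\ \|A\|_\op\le1,\ \cT A=0\}.
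\]
H\"older's inequality and the choice $A=\frac12(\operatorname{sign}\Delta_\perp)_\perp$ give
\begin{equation}
\tfrac12\|\Delta_\perp\|_1\le\Gamma_H\le\|\Delta_\perp\|_1 .
\label{eq:gamma}
\end{equation}

\begin{definition}[Minimax copy complexity]
In each round, a $t$-copy protocol requests at most $t$ fresh copies, with labels of its choice in the task gate, and applies any joint measurement. Its choices may depend on earlier outcomes and on random bits. Only classical data pass between rounds. The minimax copy complexity is the smallest worst-case total number of copies for which some protocol errs with probability at most $1/3$ on every input satisfying either hypothesis.
\end{definition}

The twirl--swap gate is a $2$-copy protocol. Majority voting reduces the error of any protocol to $\delta$ at the price of a factor $O(\log(1/\delta))$.

\subsection{Dominant characters and breaking rank}

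Call $\lambda$ \emph{dominant} if $d_\lambda=1$ and $m_\lambda>d/2$. Let $Q$ project onto the isotypic space of the dominant constituent, with $Q=0$ if there is none, and put $\bar Q=I-Q$. Let $q$ be the least dimension of a nondominant constituent. Since $m_\lambda d_\lambda\le d$,
\begin{equation}
m_\lambda/d_\lambda\le d/2\qquad\text{for every nondominant }\lambda.
\label{eq:nondominant}
\end{equation}
It follows that
\begin{equation}
\nu_H\asymp d/q\quad\text{if }Q=0,
\qquad
\nu_H\asymp d/q+\kappa_H\quad\text{if }Q\ne0 .
\label{eq:nu}
\end{equation}
The group acts by scalars on the isotypic space of any one-dimensional constituent, so the compression of $X_\perp$ to that space is zero. Hence
\begin{equation}
QX_\perp Q=0,\qquad \rank X_\perp\le2\kappa_H .
\label{eq:rank}
\end{equation}

\section{Release Gates with Bounded Joint Measurements}

Random group unitaries reduce either gate to a comparison of two unknown states $\alpha$ and $\beta$. For the state gate take $\alpha=\rho$ and $\beta=\cT\rho$. For the task gate take $\alpha=\frac12(\rho_++\cT\rho_-)$ and $\beta=\frac12(\rho_-+\cT\rho_+)$. Put
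\[
\Theta=\alpha-\beta,\qquad \omega=\tfrac12(\alpha+\beta).
\]
Then $\Theta=\Delta_\perp$ for the state gate and $\Theta=\Delta_\perp/2$ for the task gate. A copy of $\alpha$, $\beta$, or $\omega$ costs one input copy.

Each test below thresholds a statistic of mean $\mu$ at $a/2$. By Chebyshev's inequality, it separates $\mu=0$ from $\mu\ge a$ with error at most $1/10$ whenever
\begin{equation}
\Var\le a(\mu+a)/80 .
\label{eq:chebyshev}
\end{equation}

\subsection{Collision gate}

The first test uses every pair in a batch.

\begin{lemma}[Batched collision test \cite{BOW,WC}]
\label{lem:collision}
For $t\ge2$ and $0<a\le1$, a $t$-copy protocol separates $\Theta=0$ from $\|\Theta\|^2\ge a$ with error at most $1/10$ using $O(a^{-1}+a^{-2}/(t-1))$ copies.
\end{lemma}

\begin{proof}
We may reduce $t$ so that $t\le1+\lceil1/a\rceil$. Draw independent uniform signs $c_j$, and prepare register $j$ in $\alpha$ or $\beta$ according to $c_j$. Measure $\binom t2^{-1}\sum_{i<j}c_ic_jS_{ij}$, where $S_{ij}$ is the swap. The mean is $\|\Theta\|^2/4$. In the second moment, two disjoint pairs contribute the squared mean, two pairs with one common index contribute $\Tr(\omega\Theta^2)/4$, and equal pairs contribute $1$. The variance is thus at most $\|\Theta\|^2/t+2/(t(t-1))$. Average over $N/t$ batches and apply \eqref{eq:chebyshev} at level $a/4$.
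\end{proof}

\subsection{Learned breaking witness}

The second test estimates $\Theta$ and then measures the estimate on fresh copies. We use the following result of Pelecanos, Spilecki, Tang and Wright \cite[Thm.~1.9 and Sec.~1.2.3]{PSTW}. Let $\tau\vdash t$ be the outcome of weak Schur sampling on $\rho^{\otimes t}$, and let $\ell(\tau)$ be its number of rows. Then
\begin{equation}
\E\,\ell(\tau)\le2\sqrt t ,
\label{eq:rows}
\end{equation}
and a fixed measurement on $\rho^{\otimes t}$ returns an unbiased Hermitian estimate $\widehat\rho$ with
\[
\E\,\widehat\rho^{\otimes2}=\frac{t-1}t\rho^{\otimes2}+\frac1t(\rho\otimes I+I\otimes\rho)S_{12}+\frac{\E\,\ell(\tau)}{t^2}S_{12}-\mathrm{Lower}_\rho .
\]
Here $\mathrm{Lower}_\rho$ is a nonnegative combination of matrices $X\otimes X$ with $X$ Hermitian.

Let $N$ be a multiple of $t$. Average $N/t$ estimates of $\alpha$, subtract the corresponding average for $\beta$, and write the result as $\widehat\Theta=\Theta+\Xi$. Pairing the second moment with $B\otimes B$ gives, for Hermitian $B$,
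\begin{equation}
\E(\Tr B\Xi)^2\le\frac4N\left(\Tr(\omega B^2)+\frac{\|B\|^2}{\sqrt t}\right)\le\frac{8\|B\|^2}N .
\label{eq:pilot-linear}
\end{equation}
Apply this to the real and imaginary parts of $|y\rangle\langle x|$, and sum over an orthonormal basis $y$ of the range of a projector $\Pi$. This gives
\begin{equation}
\E\,\Xi\Pi\Xi\preceq\frac4N\left((\Tr\Pi)\,\omega+\Bigl(1+\frac d{\sqrt t}\Bigr)I\right).
\label{eq:pilot-square}
\end{equation}

\begin{proposition}[Witness gate]
\label{prop:witness}
A $t$-copy protocol with $4N$ copies produces a statistic with mean $\mu=\|\Theta\|^2$ and
\[
\Var\lesssim\frac\mu N+\frac{v+1+d/\sqrt t}{N^2},
\]
where $v\le d$ for both gates and $v\lesssim\nu_H+d\mu$ for the state gate.
\end{proposition}

\begin{proof}
Measure $A=\widehat\Theta-Q\widehat\Theta Q$ on $N$ fresh copies of each of $\alpha$ and $\beta$, and subtract the sample means. By \eqref{eq:rank}, $\E A=\Theta$ and the conditional mean is $\Tr(\widehat\Theta\Theta)$. Its variance is at most $8\mu/N$ by \eqref{eq:pilot-linear}. The conditional variance is at most $2\Tr(\omega A^2)/N$.

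The matrix $A-\Theta=\Xi\bar Q+\bar Q\Xi Q$ is Hermitian, and multiplying it by its adjoint gives $(A-\Theta)^2=\Xi\bar Q\Xi+\bar Q\Xi Q\Xi\bar Q$. By \eqref{eq:pilot-square},
\[
\E\Tr(\omega A^2)\le\mu+\frac8N\Bigl(v+1+\frac d{\sqrt t}\Bigr),
\qquad
v=(\Tr\bar Q)\|\omega\|^2+(\Tr Q)\|\bar Q\omega\bar Q\|^2\le d .
\]
For the state gate, $\omega=\cT\rho+\Theta/2$. Every eigenvalue of $\cT\rho$ on $\bar Q\cH$ has multiplicity at least $q$, so $\|\bar Q\omega\bar Q\|^2\le2/q+\mu$. Thus $v\le d(2/q+\mu)$ if $Q=0$, and $v\le\kappa_H+d(2/q+\mu)$ otherwise. Now use \eqref{eq:nu}.
\end{proof}

\subsection{Filtering an unknown backbone}

The term $v$ can be of order $d$ when $\omega$ has a large eigenvalue. For the readout alternative this cost can be avoided. A signal of large trace norm either has a large Hilbert--Schmidt norm or is spread over many directions, and in the second case the few heavy directions of $\omega$ can be damped.

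Fix an integer $L\ge1$ and $1\le s\le\sqrt L$, and put $\eta=s/L$, so that $L\eta^2\le1$. Take a probe register and a bank of $L$ reference registers in the state $\omega$. Let $S_j$ swap the probe with reference $j$. For $0\le h<L$ define
\[
F_h=(I-\eta S_h)\cdots(I-\eta S_1),\qquad G=I-\eta\omega,\qquad
\widetilde\omega=\frac1L\sum_{h=0}^{L-1}\omega G^{2h},
\]
with $F_0=I$. Summing the geometric series gives
\begin{equation}
0\preceq\widetilde\omega\preceq I/s,\qquad \Tr\widetilde\omega\le1 .
\label{eq:flat}
\end{equation}
Write $\langle\cdot\rangle$ for the partial expectation over all references and $\Trp$ for the partial trace over the probe. For an operator $K$ on the references, put $\|K\|_\rf^2=\langle K^\dagger K\rangle$. Since $\langle S_j\rangle=\omega$, we have $\langle F_h\rangle=G^h$.

\begin{lemma}[Second moments of the swap filter]
\label{lem:filter}
For probe operators $X\succeq0$ and $Y$,
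\begin{gather}
\langle F_h^\dagger F_h\rangle\preceq eI,\qquad
\langle F_h^\dagger XF_h\rangle\preceq G^hXG^h+e\Tr(\widetilde\omega X)I,
\label{eq:filter-a}\\
\|\Trp(YF_h)\|_\rf^2\le\|\Trp(YG^h)\|_\rf^2+e\Tr\bigl(\widetilde\omega\langle Y^\dagger Y\rangle\bigr).
\label{eq:filter-b}
\end{gather}
Inequality \eqref{eq:filter-b} also holds when $Y$ acts on the probe and on a second, independent bank.
\end{lemma}

\begin{proof}
Averaging over one reference at a time gives $\langle F_h^\dagger XF_h\rangle=\cM^h(X)$, where $\cM$ is the positive map
\[
\cM(X)=X-\eta(\omega X+X\omega)+\eta^2\Tr(\omega X)I\preceq GXG+\eta^2\Tr(\omega X)I .
\]
Hence $\cM^h(I)\preceq(1+\eta^2)^hI\preceq eI$. Iterating the last display gives
$\cM^h(X)\preceq G^hXG^h+e\eta^2\sum_{j<h}\Tr(\omega G^{2j}X)I$, which proves \eqref{eq:filter-a}.

For \eqref{eq:filter-b}, first let $Y$ act on the probe only. The recursion $F_j=(G-\eta(S_j-\omega))F_{j-1}$ yields
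\[
\Trp(YF_h)=\Tr(YG^h)-\eta\sum_{j=1}^h(K_j-\E_jK_j),
\qquad K_j=\Trp(YG^{h-j}S_jF_{j-1}),
\]
where $\E_j$ averages over reference $j$. This average is an orthogonal projection for $\|\cdot\|_\rf$. The $j$th summand acts on references $1,\dots,j$ and is annihilated by $\E_j$. All terms in the display are therefore orthogonal, and $\|K_j-\E_jK_j\|_\rf\le\|K_j\|_\rf$.

For a probe operator $X$, the operator $\Trp(XS_j)$ is $X$ acting on reference $j$. Probe operators can be moved cyclically under $\Trp$. Thus $K_j$ equals $F_{j-1}YG^{h-j}$ with reference $j$ in place of the probe, and \eqref{eq:filter-a} gives
$\|K_j\|_\rf^2\le e\Tr(\omega G^{2(h-j)}Y^\dagger Y)$. Sum over $j$ and use $L\eta^2\le1$.

If $Y$ also acts on a second bank, expand it as $\sum_iR_i\otimes Y_i$ with the $R_i$ orthonormal for $\|\cdot\|_\rf$, dropping terms of norm zero. Each side of \eqref{eq:filter-b} is then the sum of the corresponding sides for the $Y_i$.
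\end{proof}

\begin{proposition}[Filtered witness gate]
\label{prop:filtered}
Let $t\ge4$, $L=\lfloor t/4\rfloor$, and $1\le s\le\min\{d,\sqrt L\}$. A $t$-copy protocol with $O(N)$ copies produces a statistic whose mean $\mu$ vanishes when $\Theta=0$, and which satisfies
\[
\mu\ge\frac{\|\Theta\|_1^2}{\rank\Theta+2s},
\qquad
\Var\lesssim(1+t\|\Theta\|^2)\left(\frac\mu N+\frac d{sN^2}\right).
\]
\end{proposition}

\begin{proof}
First obtain $A=\widehat\Theta$. Each later batch contains two banks of $L$ references, $L$ probes in state $\alpha$, and $L$ probes in state $\beta$. For each batch draw $h$ uniformly from $\{0,\dots,L-1\}$. Let $F_h$ and $F_h'$ be the filters on the two banks, and put
\[
B=F_h'AF_h,\qquad J=\tfrac12(B+B^\dagger).
\]
Measure $O=L^{-1}\sum_{j=1}^L(J_{j,\alpha}-J_{j,\beta})$, where the subscript identifies the probe and all terms share the two banks. This observable depends only on $A$, $h$, and $\eta$. The statistic is the average outcome over $\lceil N/L\rceil$ batches.

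\emph{Mean.} Given $A$ and $h$, the mean of $O$ is $\Tr(AG^h\Theta G^h)$. In an eigenbasis of $\omega$, with eigenvalues $\omega_i$,
\[
\mu=\sum_{i,j}w_{ij}|\Theta_{ij}|^2,
\qquad
w_{ij}=\frac1L\sum_{h<L}(1-\eta\omega_i)^h(1-\eta\omega_j)^h .
\]
For $0\le x\le1$, the inequality $(1-x)^L\le1/(1+Lx)$ implies $L^{-1}\sum_{h<L}(1-x)^h\ge1/(1+Lx)$. Hence
\begin{equation}
\frac1{1+s(\omega_i+\omega_j)}\le w_{ij}\le1,
\qquad \|\Theta\|^2\le3s\mu .
\label{eq:weights}
\end{equation}
Let $D=\operatorname{sign}\Theta$, with value zero on the kernel. Cauchy--Schwarz gives
\[
\|\Theta\|_1^2=(\Tr D\Theta)^2\le\mu\sum_{i,j}|D_{ij}|^2\bigl(1+s(\omega_i+\omega_j)\bigr)\le\mu(\rank\Theta+2s).
\]

\emph{Noise from the estimate.} By \eqref{eq:pilot-linear}, the conditional mean given $A$ has variance at most $8N^{-1}\sum w_{ij}^2|\Theta_{ij}|^2\le8\mu/N$. Put $b=\mu+d/(sN)$. By \eqref{eq:pilot-square}, $\E A^2\preceq\Theta^2+(8d/N)(\omega+I/s)$. Together with \eqref{eq:flat} and \eqref{eq:weights}, this gives
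\begin{equation}
\Tr(\widetilde\omega\,\E A^2)\lesssim b,\qquad \|\E A^2\|_\op\lesssim sb .
\label{eq:b}
\end{equation}

\emph{Noise within a batch.} Fix $A$ and $h$ and expand $O^2$. The product of two summands with different indices has expectation $\|\Trp(\Theta J)\|_\rf^2$, because their probes are distinct. The square of a summand has expectation at most $4\Tr(\omega\langle J^2\rangle)$. We have $J^2\preceq\frac12(B^\dagger B+BB^\dagger)$. Moreover, $B^\dagger$ is obtained from $B$ by exchanging the banks and reversing the first $h$ references in each, which preserves their joint state. The conditional second moment of $O$ is therefore at most
\begin{equation}
\frac4L\Tr(\omega\langle B^\dagger B\rangle)+\|\Trp(\Theta B)\|_\rf^2 .
\label{eq:batch}
\end{equation}

Applying \eqref{eq:filter-a} to each bank gives $\langle B^\dagger B\rangle\preceq eG^hA^2G^h+e^2\Tr(\widetilde\omega A^2)I$. The average of $\omega G^{2h}$ over $h$ is $\widetilde\omega$, so by \eqref{eq:b} the first term of \eqref{eq:batch} has expectation $O(b/L)$.

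For the second term, apply \eqref{eq:filter-b} to $F_h$ with $Y=\Theta F_h'A$, for which $\langle Y^\dagger Y\rangle\preceq e\|\Theta\|^2A^2$. Then apply it to $F_h'$ with $Y=AG^h\Theta$. The result is
\[
\|\Trp(\Theta B)\|_\rf^2\le
(\Tr AG^h\Theta G^h)^2+e\Tr(\widetilde\omega\,\Theta G^hA^2G^h\Theta)+e^2\|\Theta\|^2\Tr(\widetilde\omega A^2).
\]
Since $0\le\Tr(\Theta G^h\Theta G^h)\le\|\Theta\|^2$, \eqref{eq:pilot-linear} bounds the expectation of the first summand by $\|\Theta\|^2(\mu+8/N)$. The second has expectation at most $(e/s)\|\E A^2\|_\op\|\Theta\|^2$. By \eqref{eq:b} and $s\le d$, all three have expectation $O(\|\Theta\|^2b)$.

The law of total variance now bounds the variance of the statistic by a constant times $\mu/N+(L/N)(b/L+\|\Theta\|^2b)$, as claimed.
\end{proof}

The factor $1+t\|\Theta\|^2$ is the cost of sharing references. It matters only for signals that the collision gate detects in a constant number of batches.

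\section{Adaptive Lower Bounds by Posterior Transport}

A random perturbation of the backbone can be noticed in two ways. Copies in the same batch share the perturbation, and earlier outcomes carry information about its direction. We bound the two effects separately and add them in Bures distance.

Write $\bu(\rho,\sigma)^2=1-\|\sqrt\rho\sqrt\sigma\|_1$. The function $\bu$ is a metric, and $\bu^2$ is jointly convex, subadditive under tensor products, and nonincreasing under measurement \cite[Ch.~3]{Watrous}. For probability distributions it is the squared Hellinger distance.

\subsection{A spherical family of breaking states}

Fix a projector $P$ of rank $k\ge1$ and $0<p\le1$, and put $a=p/k$. Let $\pi$ be the uniform measure on
\[
\mathbb S=\{W\in\mathbb C^{d\times d}:\ W=WP,\ \Tr W=0,\ \|W\|=1\},
\]
a unit sphere of real dimension $n=2dk-3\ge dk/2$. Define
\begin{equation}
Z=\sqrt{\frac{1-p}k}\,P+\sqrt p\,W,\qquad
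\rho_W=\frac12ZZ^\dagger+\frac I{2d},\qquad
\sigma=\E_\pi\rho_W,\qquad \Lambda_W=\rho_W-\sigma .
\label{eq:family}
\end{equation}
Since $\|Z\|=1$, each $\rho_W$ is a state. Direct calculation gives
\begin{equation}
\E WW^\dagger=\frac{kI-P/k}{dk-1},\qquad
\Lambda_W=\frac{\sqrt{(1-p)a}}2(W+W^\dagger)+\frac p2(WW^\dagger-\E WW^\dagger).
\label{eq:lambda}
\end{equation}
In particular, $\sigma$ is a linear combination of $P$ and $I$, and $\sigma=I/d$ when $p=1-1/(dk)$. Uhlmann's theorem and joint convexity give
\begin{equation}
\bu(\rho_W^{\otimes t},\rho_{W'}^{\otimes t})^2\le\tfrac14tp\|W-W'\|^2 .
\label{eq:lipschitz}
\end{equation}

Write $W=X/\|X\|$ with $X$ a standard complex Gaussian in the span of $\mathbb S$, so that $W$ is independent of $\|X\|$. Adding an independent Gaussian multiple of $P$ to $X$ produces a $d\times k$ Gaussian matrix. Jensen's inequality thus gives $\E\|X\|_\op^2\lesssim d$, and hence
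\begin{equation}
\E\|W\|_\op^2\lesssim1/k,\qquad \E\|\Lambda_W\|^2\lesssim a .
\label{eq:moments}
\end{equation}

We use three inequalities for the unit $n$-sphere: the logarithmic Sobolev inequality \cite{MW}, and its consequences due to Otto and Villani \cite{OV} and to Bobkov and G\"otze \cite{BG}. For smooth $f$, positive in the first line, and any probability measure $\pi'$,
\begin{align}
\E_\pi f\log\frac f{\E_\pi f}&\le\frac1{2n}\E_\pi\frac{\|\nabla f\|^2}f,
\label{eq:lsi}\\
\inf_{W'\sim\pi',\,W\sim\pi}\E\|W'-W\|^2&\le\frac2n\KL(\pi'\|\pi),
\label{eq:t2}\\
\E_\pi e^{f-\E_\pi f}&\le\E_\pi e^{\|\nabla f\|^2/n}.
\label{eq:bg}
\end{align}
The infimum is over couplings. If $u\ge0$ and $8u\operatorname{Lip}(g)^2\le n$, then for $f=ug^2$ the right side of \eqref{eq:bg} is at most $(\E e^{ug^2})^{1/2}$. Therefore
\begin{equation}
\E_\pi e^{ug^2}\le e^{2u\E_\pi g^2}.
\label{eq:square}
\end{equation}

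\subsection{Correlations within one batch}

Averaged over the prior, a single copy has state exactly $\sigma$. A batch differs from $\sigma^{\otimes t}$ by an amount proportional to its number of pairs.

\begin{lemma}[One-batch bound]
\label{lem:batch}
For every $t\ge1$, $\ \bu(\E_\pi\rho_W^{\otimes t},\sigma^{\otimes t})^2\lesssim t(t-1)a^2$.
\end{lemma}

\begin{proof}
The claim is trivial unless $t\ge2$ and $128t^2a^2\le1$. Let $W,W'$ be independent and put $\chi=\Tr(\Lambda_W\sigma^{-1/2}\Lambda_{W'}\sigma^{-1/2})$. Then $1+\chi=\Tr(\rho_W\sigma^{-1/2}\rho_{W'}\sigma^{-1/2})\ge0$. Monotonicity of the sandwiched R\'enyi divergence between the orders $1/2$ and $2$ \cite{MDSFT} states that
$-2\log\|\sqrt\varrho\sqrt\varsigma\|_1\le\log\Tr(\varrho\varsigma^{-1/2}\varrho\varsigma^{-1/2})$ for states $\varrho$ and $\varsigma\succ0$. Thus
\[
2\bu(\E\rho_W^{\otimes t},\sigma^{\otimes t})^2\le\log\E(1+\chi)^t\le\log\E e^{t\chi}.
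\]

Fix $W'$ and let $g(W)=\|\Lambda_{W'}\sigma^{-1/2}Z\|$. As a function of $W$, $\chi$ has mean zero and ambient gradient $\sqrt p\,\sigma^{-1/2}\Lambda_{W'}\sigma^{-1/2}Z$. The relations $\sigma\succeq I/(2d)$, $\|\Lambda_{W'}\|_\op\le1$, and $\E ZZ^\dagger\preceq2\sigma$ give
\[
\|\nabla\chi\|^2\le2pd\,g^2,\qquad \operatorname{Lip}(g)^2\le2pd,\qquad \E g^2\le2\|\Lambda_{W'}\|^2 .
\]
By \eqref{eq:bg} and then \eqref{eq:square},
\[
\E_We^{t\chi}\le\E_We^{4t^2ag^2}\le\exp(16t^2a\|\Lambda_{W'}\|^2).
\]
The function $W'\mapsto\|\Lambda_{W'}\|$ is $\sqrt p$-Lipschitz. A second use of \eqref{eq:square}, together with \eqref{eq:moments}, gives $\log\E e^{t\chi}\le32t^2a\,\E\|\Lambda_{W'}\|^2\lesssim t^2a^2$. Both uses are valid because $128t^2a^2\le1$, $n\ge dk/2$, and $d\ge2$.
\end{proof}

\subsection{Information in the measurement record}

The second effect is limited by what a protocol can learn about $W$. Let $Y$ be its full record, including its random bits.

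\begin{lemma}[Information per copy]
\label{lem:information}
If $W\sim\pi$ and a $t$-copy protocol uses at most $N$ copies of $\rho_W$, the mutual information satisfies
$I(W;Y)\lesssim Na\min\{k,\sqrt t\}$.
\end{lemma}

\begin{proof}
Consider one measurement on $t$ copies of $\rho=\rho_W$, with outcome density $f_W(y)$. We first show that, for every $W$,
\begin{equation}
\E_y\|\nabla\log f_W(y)\|^2\le16\,pd\,t\min\{k,\sqrt t\}.
\label{eq:fisher}
\end{equation}
By \eqref{eq:lipschitz}, the Fisher information in a unit tangent direction is at most $2tp$. There are fewer than $2dk$ orthogonal directions, which proves the bound with $k$.

For the bound with $\sqrt t$, refine the measurement to rank-one elements $|\psi_y\rangle\langle\psi_y|$; this cannot reduce the Fisher information. Let $\phi_y$ be the normalization of $(\rho^{1/2})^{\otimes t}\psi_y$, and let $R_y$ be the sum of its $t$ one-register marginals. Then $\E_y|\phi_y\rangle\langle\phi_y|=\rho^{\otimes t}$ and $\E_yR_y=t\rho$. The derivative of $\log f_W(y)$ along a traceless variation $\dot\rho$ is $\Tr(\rho^{-1/2}\dot\rho\rho^{-1/2}(R_y-t\rho))$. Here $\dot\rho=\frac12\sqrt p\,(\dot WZ^\dagger+Z\dot W^\dagger)$. Using $\rho\succeq I/(2d)$ and $\rho\succeq ZZ^\dagger/2$, we obtain
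\[
\|\nabla\log f_W(y)\|^2\le p\|\rho^{-1/2}(R_y-t\rho)\rho^{-1/2}Z\|^2\le4pd\|R_y-t\rho\|^2 .
\]

Let $\Pi_\tau$ be the Schur--Weyl projector of $\tau\vdash t$. The weights of this block lie in the convex hull of the permutations of $\tau$. For Hermitian $B$ with $\|B\|=1$, the sum of $B$ over the $t$ registers is therefore at most $\|\tau\|_2$ on the block. Maximizing over $B$ gives $\|R_y\|\le\sum_\tau\langle\phi_y|\Pi_\tau|\phi_y\rangle\|\tau\|_2$. By Jensen's inequality, $\E_y\|R_y\|^2\le\E\|\tau\|_2^2$, with $\tau$ drawn by weak Schur sampling from $\rho^{\otimes t}$.

The operator $\sum_{i\ne j}S_{ij}$ acts on block $\tau$ as the scalar $\sum_i\tau_i(\tau_i-2i+1)$, and its expectation is $t(t-1)\Tr\rho^2$. With \eqref{eq:rows}, this yields
\[
\E_y\|R_y-t\rho\|^2\le\E\|\tau\|_2^2-t^2\Tr\rho^2\le\E\sum_i(2i-1)\tau_i\le2t\,\E\,\ell(\tau)\le4t^{3/2},
\]
which completes \eqref{eq:fisher}.

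The score of the full record is the sum of the conditional scores of its rounds, and these are martingale differences. Applying \eqref{eq:fisher} with each round's batch size bounds the second moment of the score by $16pdN\min\{k,\sqrt t\}$. Apply \eqref{eq:lsi} to the likelihood of each record and integrate over records. Since $pd/n\le2a$, the claim follows.
\end{proof}

\subsection{Coupling the posterior to the prior}

Small mutual information keeps the posterior close to the prior in transport distance. Inequality \eqref{eq:lipschitz} carries this closeness to the next batch, whatever measurement is chosen for it.

\begin{theorem}[Adaptive detection bound]
\label{thm:adaptive}
Suppose a $t$-copy protocol with $N$ copies accepts $\sigma$ with probability at least $2/3$. Suppose it rejects $\rho_W$ with probability at least $2/3$ for all $W$ in a set of $\pi$-measure at least $1/24$. Then $N\gtrsim\sR_t(a,d/k)$.
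\end{theorem}

\begin{proof}
Multiplying $N$ by a constant, reduce both errors to $1/100$. Let $\bbP_0$ be the law of the record under $\sigma$, and let $\bbP_1$ be its law when $W$ is drawn once from $\pi$. Then $\TV(\bbP_0,\bbP_1)\ge1/40$.

Let $t_i$ be the size of batch $i$ and $\pi_i$ the posterior of $W$ before that batch. Let $H_i$ be the Hellinger distance between the conditional laws of its outcome under $\bbP_1$ and $\bbP_0$. The triangle inequality gives
\[
H_i\le\bu(\E_{\pi_i}\rho_W^{\otimes t_i},\E_\pi\rho_W^{\otimes t_i})+\bu(\E_\pi\rho_W^{\otimes t_i},\sigma^{\otimes t_i}).
\]
For the first term, couple $\pi_i$ to $\pi$ by \eqref{eq:t2} and use joint convexity with \eqref{eq:lipschitz}. For the second use Lemma~\ref{lem:batch}. Since $p/n\le2a/d$,
\[
H_i^2\lesssim\frac ad\,t_i\KL(\pi_i\|\pi)+t_i(t_i-1)a^2 .
\]

Under $\bbP_1$, $\pi_i$ is the conditional mean of the final posterior $\pi_Y$, and $t_i$ is determined by the past. Convexity of relative entropy gives
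\[
\E_1\sum_it_i\KL(\pi_i\|\pi)\le\E_1\sum_it_i\KL(\pi_Y\|\pi)\le N\,I(W;Y).
\]
Lemma~\ref{lem:chain} in the appendix and Lemma~\ref{lem:information} now imply
\[
1\lesssim\E_1\sum_iH_i^2\lesssim\frac{N^2a^2\min\{k,\sqrt t\}}d+N(\min\{t,N\}-1)a^2 .
\]
Each term on the right is at most $N^2a^2$, so $Na\gtrsim1$. One of them is bounded below by a constant, so either $Na\gtrsim\sqrt{d/k+d/\sqrt t}$ or $Na\gtrsim1/((t-1)a)$.
\end{proof}

\section{Minimax Decision Boundary for the Release Gate}

It remains to choose $P$ and $p$ so that the family \eqref{eq:family} breaks the given symmetry. This choice is where the invariants \eqref{eq:invariants} enter the lower bound.

\subsection{Separation from the commutant}

\begin{lemma}[Breaking signal of the spherical family]
\label{lem:far}
Let $p\le1/2$. Suppose that either
\begin{enumerate}
\item[(a)] $P$ projects onto an invariant subspace with no dominant constituent, or
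\item[(b)] $P=|u\rangle\langle u|$, where $u$ lies in a nondominant irreducible subspace.
\end{enumerate}
Then each of the events $\|(\Lambda_W)_\perp\|^2\ge a/32$ and $\|(\Lambda_W)_\perp\|_1\ge c\sqrt p$ has $\pi$-measure at least $1/24$, where $c>0$ is universal.
\end{lemma}

\begin{proof}
We first show that $\E\|\cT W\|^2\le1/2$. In case (a), let $n_\lambda$ be the multiplicities in the range of $P$. The twirl preserves $\{X:X=XP\}$. Its fixed subspace there contains $P$ and has dimension $j=\sum_\lambda n_\lambda m_\lambda$. By \eqref{eq:nondominant} and $\sum n_\lambda d_\lambda=k$, we have $j\le dk/2$. Hence $\E\|\cT W\|^2=(j-1)/(dk-1)\le1/2$.

In case (b), $W=|w\rangle\langle u|$ with $w$ a uniform unit vector orthogonal to $u$. By Schur's lemma, the sum of $\|\cT(|w\rangle\langle u|)\|^2$ over an orthonormal basis of $\cH$ is $m_\lambda/d_\lambda$, and $w=u$ contributes $1/d_\lambda$. Hence $\E\|\cT W\|^2=(m_\lambda-1)/(d_\lambda(d-1))\le1/2$.

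Since $\|W_\perp\|^2\le1$ has mean at least $1/2$, we have $\|W_\perp\|\ge1/2$ with probability at least $1/3$. Also $\|W_\perp\|^2=\Tr(W^\dagger W_\perp)\le\|W\|_\op\|W_\perp\|_1$. By \eqref{eq:moments} and Markov's inequality, $\|W_\perp\|_1\gtrsim\sqrt k$ with probability at least $1/6$.

Finally, \eqref{eq:lambda} gives $\sum_{\zeta^4=1}\bar\zeta\Lambda_{\zeta W}=2\sqrt{(1-p)a}\,W$. In either norm, one of the four matrices $(\Lambda_{\zeta W})_\perp$ is thus at least $\sqrt{a/8}$ times as large as $W_\perp$. Each $\zeta W$ has law $\pi$, so the two probabilities decrease by a factor of at most four.
\end{proof}

\subsection{Matching copy bounds}

\begin{theorem}[Minimax release gate]
\label{thm:minimax}
There is a universal $c_0>0$ such that the following hold for every nonscalar unitary action of a compact group in dimension $d$, every $t\ge1$, and all $0<r,\varepsilon\le c_0$.
\begin{enumerate}
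\item Against the readout alternative $\Gamma_H\ge\varepsilon$, both gates have minimax copy complexity
\[
\Theta\left(\frac{\kappa_H}{\varepsilon^2}+\min\left\{\frac{\kappa_H^2}{(t-1)\varepsilon^4},\ \frac{\kappa_H}{\varepsilon^2}\sqrt{\frac d{\kappa_H}+\frac d{\sqrt t}}\right\}\right).
\]
\item Against the mass alternative $\|\Delta_\perp\|\ge r$, the task gate has minimax copy complexity
\[
\Theta\left(\frac1{r^2}+\min\left\{\frac1{(t-1)r^4},\ \frac{\sqrt d}{r^2}\right\}\right).
\]
\item Against the mass alternative, the state gate has minimax copy complexity
\[
O\left(\frac1{r^2}+\min\left\{\frac1{(t-1)r^4},\ \frac1{r^2}\sqrt{\nu_H+\frac d{\sqrt t}}\right\}\right).
\]
This bound is tight up to a universal constant if there is no dominant character, or if $qr^2\le1/64$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} In the three parts, take $(a,\nu)$ equal to $(\varepsilon^2/(16\kappa_H),d/\kappa_H)$, $(r^2/4,d)$, and $(r^2/4,\nu_H)$. The displayed rate is then of order $\sR_t(a,\nu)$. By \eqref{eq:gamma} and \eqref{eq:rank}, the alternative implies $\|\Theta\|^2\ge a$. Lemma~\ref{lem:collision} attains the first entry of the minimum, and it uses $O(1/a)$ copies if $ta>1$.

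Assume $ta\le1$. Let $N$ be the least multiple of $t$ above $Ca^{-1}\sqrt{\nu+d/\sqrt t}$, with $C$ a large constant. Rounding costs a constant factor because $\nu\ge1/2$. In parts 2 and 3, Proposition~\ref{prop:witness} gives \eqref{eq:chebyshev}; the extra term in part 3 satisfies $d\mu/N^2\le\mu a^2\sqrt t/C^2\le\mu a/C^2$. The same proposition proves part 1 when $t\le3$.

For part 1 with $t\ge4$, run Lemma~\ref{lem:collision} at level $1/t$, which costs $O(t)$ copies. Also run Proposition~\ref{prop:filtered} with $s=\min\{\kappa_H,\sqrt L\}$, and reject if either test rejects. The first test detects every alternative with $t\|\Theta\|^2\ge1$. For the second, $\mu\ge(\varepsilon/2)^2/(4\kappa_H)=a$ under the alternative. Since $d/s\asymp\nu+d/\sqrt t$, condition \eqref{eq:chebyshev} holds whenever $t\|\Theta\|^2\le1$, which includes the null. Both errors are at most $1/5$.

\emph{Lower bound in part 1.} Let $P$ project onto the complement of a largest isotypic space of a one-dimensional constituent, with $P=I$ if there is none. Then $k=\kappa_H$, the state $\sigma$ is symmetric, and Lemma~\ref{lem:far}(a) applies. Take $p=4\varepsilon^2/c^2$. By \eqref{eq:gamma}, $\rho_W$ satisfies the readout alternative with probability at least $1/24$, and Theorem~\ref{thm:adaptive} gives the bound for the state gate. For the task gate, fix $\rho_-=\sigma$, which the protocol can prepare itself, and let $\rho_+$ be $\sigma$ or $\rho_W$.

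\emph{Lower bound in part 2.} Use Lemma~\ref{lem:far}(b), with $k=1$ and $p=32r^2$, and again fix $\rho_-=\sigma$. The pair $(\sigma,\sigma)$ satisfies the task null whether or not $\sigma$ is symmetric. Theorem~\ref{thm:adaptive} gives $N\gtrsim\sR_t(r^2,d)$.

\emph{Lower bound in part 3 when $qr^2\le1/64$.} Let $P$ project onto a nondominant irreducible subspace of dimension $q$, and take $p=32qr^2$. Lemma~\ref{lem:far}(a) and Theorem~\ref{thm:adaptive} give $N\gtrsim\sR_t(r^2,d/q)$. By \eqref{eq:nu}, this suffices if $Q=0$.

If $Q\ne0$, also choose a unit vector $u\in Q\cH$ and restrict the inputs to the invariant subspace $\mathbb Cu\oplus\bar Q\cH$. It has dimension $\kappa_H+1$, and the character of $u$ is nondominant in it. The same argument in this subspace, with $P=|u\rangle\langle u|$, gives
$N\gtrsim\min\{r^{-4}/(t-1),\sqrt{\kappa_H}\,r^{-2}\}$.
By \eqref{eq:nu}, the larger of the two bounds is of order $\sR_t(r^2,\nu_H)$.

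\emph{Lower bound in part 3 when $Q=0$ and $qr^2>1/64$.} Take $k=\lfloor1/(128r^2)\rfloor$, so that $1\le k\le q/2\le d/2$, and $p=1-1/(dk)$. Then $\sigma=I/d$ for every $P$. Since $ZZ^\dagger$ has rank at most $k$,
\[
\|\Lambda_W\|^2\ge\tfrac14(1/k-1/d)\ge1/(8k).
\]
By \eqref{eq:nondominant}, the commutant has dimension $\sum m_\lambda^2\le d^2/2$. Conjugate $P$ and $W$ by a common Haar-random unitary. Conjugation is irreducible on traceless matrices, so
\[
\E\frac{\|(\Lambda_W)_\perp\|^2}{\|\Lambda_W\|^2}=\frac{d^2-\sum m_\lambda^2}{d^2-1}\ge\frac12 .
\]
Hence, for some fixed $P$, we have $\|(\Lambda_W)_\perp\|^2\ge1/(32k)\ge r^2$ with probability at least $1/3$. Here $p/k\asymp r^2$ and $d/k\ge d/q$, so Theorem~\ref{thm:adaptive} finishes the proof.
\end{proof}

\subsection{Access-model boundaries and limits of the formula}

Three access models give the following orders. The middle column covers the task gate for every group, and the state gate under the condition in part 3.

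\begin{center}
\begin{tabular}{lcc}
\toprule
Access & $\|\Delta_\perp\|\ge r$ & $\Gamma_H\ge\varepsilon$\\
\midrule
Single copies & $\sqrt d/r^2$ & $\kappa_H\sqrt d/\varepsilon^2$\\
Pairs & $\min\{1/r^4,\ \sqrt d/r^2\}$ & $\min\{\kappa_H^2/\varepsilon^4,\ \kappa_H\sqrt d/\varepsilon^2\}$\\
Unrestricted & $1/r^2$ & $\kappa_H/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{center}

The twirl--swap task gate is thus optimal among adaptive two-copy protocols precisely when $r\gtrsim d^{-1/4}$. For $t\ge2$, the best bound that is independent of the dimension is $r^{-2}+r^{-4}/t$.

Between these access models the group matters. The global spin flip has $\kappa_H=\nu_H=d/2$. Its mass gate gains at most a constant factor from joint measurements while $t\le1/(r^2\sqrt d)$. Its readout gate, in contrast, reaches the unrestricted rate $d/\varepsilon^2$ at $t=d^2$ for every $\varepsilon\le c_0$. The Pauli group on $j\ge1$ of the qubits has $\nu_H\asymp d/2^j$. As $r\to0$, batches of fixed size therefore improve its state gate by a factor of order $\min\{t^{1/4},2^{j/2}\}$ and its task gate by only a constant. For a reflection in one vector, $\kappa_H=1$, and pairs control all bounded readouts at a cost independent of $d$.

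\begin{remark}[The side condition cannot be dropped]
\label{rem:exception}
Suppose $Q\ne0$ and $\bar Q\cH$ is irreducible of dimension $q\ge4/r^2$. Put $x=\|(\bar Q\rho\bar Q)_\perp\|\le1$. Positivity gives $\|\bar Q\rho Q\|^2\le\|\bar Q\rho\bar Q\|_\op\le1/q+x$, so $\|\rho_\perp\|^2\le x^2+2x+2/q$. The mass alternative then forces $x\ge r^2/6$. Measure $\{Q,\bar Q\}$ and, on outcome $Q$, prepare a fixed vector of $Q\cH$. This leaves a state gate in dimension $q+1$, which part 3 solves with $O(\sqrt q\,r^{-4})$ single copies. For large $d$ this is far below $\sqrt d\,r^{-2}$.
\end{remark}

\section{Discussion and Conclusion}

The cost of the global release decision depends on the group through at most two numbers. The codimension $\kappa_H$ limits the rank of a breaking signal and governs bounded readouts. The invariant $\nu_H$ measures the noise that a concentrated symmetric state can put into the breaking directions, and it governs the single-state mass. Every lower bound above uses one fixed null input. Not knowing the backbone therefore costs only a constant factor over knowing the least favorable one. The upper bounds need only two stages of nonadaptive measurements.

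Three questions remain. We have not determined the single-state mass complexity when a dominant character is present and $qr^2>1/64$; Remark~\ref{rem:exception} shows that it requires a different formula. The bounds are sharp at fixed confidence, and the factor $\log(1/\delta)$ from repetition need not be optimal. Finally, the theorem counts copies. The witness measurements are more demanding than a swap test, and we make no claim about their circuit size.

\appendix
\section{A Sequential Hellinger Bound}

The following is a form of the Hellinger chain rule \cite{Jayram}. A proof is included for completeness.

\begin{lemma}[Accumulation over rounds]
\label{lem:chain}
Let $\bbP_0,\bbP_1$ be mutually absolutely continuous laws of a finite sequence. Let $H_i^2=1-\int\sqrt{d\bbP_{0,i}\,d\bbP_{1,i}}$, where $\bbP_{0,i},\bbP_{1,i}$ are the conditional laws of entry $i$ given the past. With $\theta=\E_1\sum_iH_i^2$,
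\[
\TV(\bbP_0,\bbP_1)\le14\theta+2\sqrt{2\theta}.
\]
\end{lemma}

\begin{proof}
Put $\xi_i=\sqrt{d\bbP_{0,i}/d\bbP_{1,i}}-1$. Under $\bbP_1$, its conditional mean is $-H_i^2$ and its conditional second moment is $2H_i^2$. Hence $\E_1\sum\xi_i^2=2\theta$, and orthogonality of martingale differences gives $\E_1|\sum\xi_i|\le\theta+\sqrt{2\theta}$. Outside an event of probability at most $8\theta$ we have $\sum\xi_i^2\le1/4$, and then $\log(1+\xi_i)\ge\xi_i-\xi_i^2$ for all $i$. Therefore
\[
\TV(\bbP_0,\bbP_1)=\E_1\Bigl(1-\prod_i(1+\xi_i)^2\Bigr)_+
\le8\theta+2\E_1\Bigl|\sum_i\xi_i\Bigr|+2\E_1\sum_i\xi_i^2 ,
\]
which gives the claim.
\end{proof}

The laws in Theorem~\ref{thm:adaptive} are mutually absolutely continuous because every state in \eqref{eq:family} has full rank.

\end{document}
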